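\documentclass{llncs}
\usepackage{latexsym,amsmath,amssymb}

\newcommand{\sem}[1]{[\![#1]\!]}
\newcommand{\I}{{\cal I}}
\newcommand{\J}{{\cal J}}
\newcommand{\Lang}{{\cal L}}
\newcommand{\err}{\mathit{error}}
\newcommand{\DROP}{\mathit{DROP}}
\newcommand{\ok}{\mathit{ok}}
\newcommand{\gr}{\mathit{ground}}
\newcommand{\HB}{\hfill$\Box$}
\newcommand{\Proof}{\noindent{\bf Proof.}\ }
\newcommand{\Step}[1]{\par\medskip\noindent{\em #1}\ }
\def\smallromani{\renewcommand{\theenumi}{\roman{enumi}}
\renewcommand{\labelenumi}{(\theenumi)}}

\title{The Equivalence Problem for a Denotational Semantics of
First-Order Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
In the denotational semantics of Apt \cite{Apt00} a first-order
formula is a program that maps a substitution to a finite set of
answers and possibly an error. We ask when two formulas of a finite
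language have the same meaning.

If some function symbol has arity at least two, the problem is
undecidable over every interpretation, even a one-element one, and
already for disjunctions of conjunctions of at most two equations.
Otherwise it is Turing equivalent to the existential theory of the
interpretation extended by the action of the free monoid on its unary
function symbols. We also show that over a Herbrand interpretation
with equality as the only relation it is decidable whether two
negation-free formulas always have the same answers. For these
formulas the undecidability is thus due to the error state.
\end{abstract}

\section{Introduction}
\subsection*{Background}

Apt and Bezem \cite{AB99} proposed to execute first-order formulas
directly, over an arbitrary interpretation. Conjuncts are processed
from left to right, a disjunction creates a choice, and an equation
is used as an assignment or as a test. When too little is known about
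the variables to proceed, the computation ends in an error.

Apt \cite{Apt00} gave this approach a denotational semantics, proved
it sound, and added {\em logical variables}: the value of a variable
may be a term whose own variables are bound later. Apt and Vermeulen
\cite{AV02} extended the semantics by a constraint store. Vermeulen
\cite{Ver04} studied its axiomatization. (We have not been able to
consult the text of the last paper and make no use of it.)

\subsection*{Comparing Formulas as Programs}

A denotational semantics justifies replacing a part of a program by
another one with the same meaning. So it is natural to ask whether
equality of meanings can be decided, or at least effectively
axiomatized. It is not the same as logical equivalence, since the
order of the conjuncts matters.

There are reasons to expect a positive answer. The classical
undecidability results for logic programs, such as those of B\"orger
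\cite{Bor87} on floundering and of Shmueli \cite{Shm93} on
equivalence, rely on recursion. Here there is no recursion. There is
no unification either, so a formula cannot even take a term apart.
Moreover, the interpretation may be finite, or have a decidable
theory, as the Herbrand algebra does (see Maher \cite{Mah88}).

However, meanings have to be compared on {\em all\/} states. If the
value of $x$ contains the variable $z$, and two disjuncts bind $z$
differently, then $x$ behaves like an unknown function applied to two
arguments. This leads to second-order unification, shown undecidable
by Goldfarb \cite{Gol81}, with refinements by Farmer \cite{Far91} and
by Levy and Veanes \cite{LV00}. Murwanashyaka \cite{Mur21} proved a
related result for term algebras with a substitution operator. The
closest precedent for obtaining second-order behaviour from
first-order equations is the work of Miller and Viel \cite{MV22} on
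the undecidability of proof search when equality is a logical
connective. These results concern the solvability of syntactic
problems about free terms. They do not deal with program equivalence
or with arbitrary interpretations.

\subsection*{Rationale for This Paper}

Our aim is to find out when equality of meanings is decidable. For an
interpretation $\I$ of a finite language we prove the following.

\begin{enumerate}
\item If some function symbol has arity at least two, the problem is
undecidable, whatever $\I$ is, and the valid equivalences are not
recursively enumerable. This holds without negation, quantifiers or
relation symbols, and with a bounded number of variables
(Theorem \ref{thm:undec}).

\item If, for such a language, $\I$ is the Herbrand interpretation
and equality is the only relation, then it is decidable whether two
negation-free formulas have the same answers in every state
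(Theorem \ref{thm:answers}). Observing the error, or admitting
negation, makes this problem undecidable.

\item If all function symbols have arity at most one, the problem is
Turing equivalent to the existential theory of a structure $\I^*$
that combines $\I$ with word equations (Theorem \ref{thm:monadic}).
It is then decidable for every finite $\I$, but undecidable for the
natural numbers with zero, successor and doubling.
\end{enumerate}

In Section \ref{sec:sem} we recall the semantics and state the
problem. In Section \ref{sec:systems} we adapt Goldfarb's encoding of
arithmetic to a form that is unaffected by evaluation in an algebra.
The three results are proved in Sections \ref{sec:undec},
\ref{sec:answers} and \ref{sec:monadic}. Section \ref{sec:concl}
lists some open problems.

\section{Semantics and Equivalence}
\label{sec:sem}

Throughout, $\Lang$ is a finite first-order language with equality
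and $\I$ is an interpretation for it, with algebra $\J$ and non-empty
domain $D$.

A {\em $\J$-term\/} is built from variables and elements of $D$ by
the function symbols, with each maximal ground subterm replaced by
its value. So the ground $\J$-terms are the elements of $D$. A {\em
state\/} is a finite substitution of $\J$-terms for variables, and
$\varepsilon$ is the empty one. We write $t\theta$ for the result of
applying $\theta$ to $t$ {\em and evaluating the ground subterms}.
Composition is given by $x(\theta\eta)=(x\theta)\eta$. Over the
Herbrand algebra these are the usual terms and substitutions.

The semantics of \cite{Apt00} is as follows. For an equation,
\[
\sem{s=t}(\theta):=
\begin{cases}
\{\theta\{s\theta/t\theta\}\} &
 \text{if $s\theta$ is a variable not occurring in $t\theta$,}\\
\{\theta\{t\theta/s\theta\}\} &
 \text{if $t\theta$ is a variable not occurring in $s\theta$}\\
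 & \text{and $s\theta$ is not a variable,}\\
\{\theta\} & \text{if $s\theta$ and $t\theta$ are identical,}\\
\emptyset & \text{if $s\theta$ and $t\theta$ are distinct elements of $D$,}\\
\{\err\} & \text{otherwise.}
\end{cases}
\]
In the first two cases we say that the equation {\em binds\/} a
variable. For any other atom $A$ the set $\sem{A}(\theta)$ is
$\{\theta\}$ if $A\theta$ is ground and true, $\emptyset$ if it is
ground and false, and $\{\err\}$ otherwise. Further,
\begin{itemize}
\item $\sem{\phi_1\wedge\phi_2}(\theta):=
\bigcup\{\sem{\phi_2}(e)\mid e\in\sem{\phi_1}(\theta)\}$, where
$\sem{\phi_2}(\err):=\{\err\}$,
\item $\sem{\phi_1\vee\phi_2}(\theta):=
\sem{\phi_1}(\theta)\cup\sem{\phi_2}(\theta)$,
\item $\sem{\neg\phi}(\theta)$ is $\{\theta\}$ if
$\sem{\phi}(\theta)=\emptyset$, is $\emptyset$ if
$\theta\in\sem{\phi}(\theta)$, and is $\{\err\}$ otherwise,
\item $\sem{\exists x\,\phi}(\theta):=
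\DROP_y(\sem{\phi\{x/y\}}(\theta))$, where $y$ is fresh and
$\DROP_y$ removes $y$ from the domain of each state and leaves $\err$
unchanged.
\end{itemize}
The states in $\sem{\phi}(\theta)$ are the {\em answers\/} of $\phi$
at $\theta$.

The names of the fresh variables should not matter. We therefore
reserve an infinite set of {\em local\/} variables, which do not
appear in the formulas compared, and let each occurrence of a
quantifier use its own one. A state is {\em initial\/} if no local
variable occurs in it. Answers $\eta$ and $\eta'$ are {\em
variants\/} if for some permutation $\rho$ of the local variables
$x\eta'=x\eta\rho$ holds for all non-local $x$. For quantifier-free
formulas these conventions play no role.

\begin{definition}
Formulas $\phi$ and $\psi$ are
\begin{itemize}
\item {\em answer equivalent\/} over $\I$ if at every initial state
they have the same answers, up to variants,
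\item {\em equivalent\/} over $\I$ if, in addition, for every initial
state $\theta$ we have $\err\in\sem{\phi}(\theta)$ iff
$\err\in\sem{\psi}(\theta)$. \HB
\end{itemize}
\end{definition}

In the next two examples the algebra is the Herbrand algebra.

\begin{example}
The formulas $x=g(y)\wedge y=a$ and $y=a\wedge x=g(y)$ have the same
outcome at $\varepsilon$. They are not equivalent: at $\{x/g(a)\}$
the first yields an error and the second an answer. \HB
\end{example}

\begin{example}\label{exa:second}
Consider the formula
\[
(z=a\wedge f(w,x)=f(w,y))\ \vee\ (z=f(a,a)\wedge f(w,x)=f(w,f(y,y)))
\]
at a state $\{x/s,\,y/t\}$ with $t$ ground. Because $w$ is unbound,
the second equation of each disjunct yields an error unless its sides
are identical. So the error is avoided iff $s\{z/a\}=t$ and
$s\{z/f(a,a)\}=f(t,t)$. For instance, $s$ and $t$ can be complete
binary trees of any common height, with leaves $z$ and $a$
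respectively. \HB
\end{example}

When comparing $\phi$ and $\psi$ we denote their free variables by
$x_1,\dots,x_n$. We let $W$ consist of these and of the local
variables used by $\phi$ and $\psi$. Given an initial state $\theta$,
a variable is {\em exposed\/} if it equals $w\theta$ for some
$w\in W$. In particular the local variables in $W$ are exposed.

\begin{note}\label{not:exposed}
Let $\eta$ and $\eta'$ arise during the evaluation of $\phi$ or
$\psi$ at an initial state $\theta$.
\begin{enumerate}\smallromani
\item Only exposed variables get bound during the evaluation.
\item $\eta=\eta'$ iff $\eta$ and $\eta'$ agree on $W$.
\item $\eta$ and $\eta'$ are variants iff for some permutation $\rho$
of the local variables in $W$ we have $x_i\eta'=x_i\eta\rho$ for
$i\in[1..n]$.
\end{enumerate}
\end{note}
\Proof
We show by induction that $\eta=\theta\gamma$, where all variables in
the domain of $\gamma$ are exposed, and that for $w\in W$, if $w\eta$
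is a variable, then it is exposed. A side of an equation evaluates to
a variable only if it belongs to $W$. So in a binding $\{v/h\}$ the
variable $v$ is exposed, and so is $h$ if it is a variable. Also,
$\DROP_y(\theta\gamma)=\theta\,\DROP_y(\gamma)$, since $y$ does not
occur in $\theta$. This proves the claim and (i).

For an exposed $v=w\theta$ we have $v\gamma=w\eta$, which gives (ii).
It also gives (iii), since for a non-local $x$ each exposed variable
in $x\theta$ is of the form $x_i\theta$. \HB

\section{Solving Equations with Substitutions}
\label{sec:systems}

In this section and the next two we assume that $\Lang$ has a
function symbol $f$ of arity at least two, and we abbreviate
$f(s,t,\dots,t)$ to $s\circ t$. Fix a set $Z=\{z_0,\dots,z_4\}$ of
five variables. A {\em tree\/} is a term built from $Z$ by $\circ$.
It is {\em plain\/} if $z_4$ does not occur in it. The non-local
variables outside $Z$ will be called {\em unknowns}.

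\begin{definition}\mbox{}
\begin{itemize}
\item A term built from $Z$ and unknowns by $\circ$ is {\em
guarded\/} if each of its subterms, other than an unknown, contains a
variable from $Z$.
\item A {\em constraint\/} is an expression $S=_{z/R}S'$, where
$z\in\{z_1,\dots,z_4\}$, the terms $R,S,S'$ are guarded, $R$ is not an
unknown, and $z$ does not occur in $R$.
\item An assignment $\alpha$ of trees to the unknowns {\em
satisfies\/} this constraint if $z$ does not occur in $R\alpha$ and
$S\alpha\{z/R\alpha\}=S'\alpha\{z/R\alpha\}$.
\item A {\em system\/} is a finite set of constraints. A relation
between trees is {\em definable\/} if it is a projection of the set
of solutions of a system. \HB
\end{itemize}
\end{definition}

Guardedness will ensure that the operations of $\J$ are never
applied. The definable relations are clearly closed under conjunction
and existential quantification.

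\begin{lemma}\label{lem:basic}
Let $z\in\{z_1,z_2,z_3\}$ and $z'\in\{z_0,\dots,z_3\}$. The following
relations between plain trees are definable:
\begin{enumerate}\smallromani
\item $Y=T$, for a guarded term $T$ without $z_4$,
\item $Y=X\{z/z'\}$, for $z'\neq z$,
\item $Y=X\{z/z'\circ P\}$.
\end{enumerate}
\end{lemma}
\Proof
For $v\in\{z_1,\dots,z_4\}$ the constraint $X=_{v/z_0\circ X}X$ says
that $v$ does not occur in $X$. So we can require unknowns to be
plain. If $v$ is absent from the value of $R$, then $S=_{v/R}Y$,
together with the absence of $v$ from $Y$, says that $Y=S\{v/R\}$.
This yields (ii), and it yields (i) in the form $Y=T\{z_4/z_0\}$. For
(iii) put $z'':=z'\{z/z_4\}$ and use two auxiliary unknowns:
\[
P'=P\{z/z_4\},\qquad X'=X\{z/z''\circ P'\},\qquad Y=X'\{z_4/z\}.
\]
\HB

The next lemma is a form of the device that Goldfarb \cite{Gol81}
used for multiplication: a list is compared with a shifted instance
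of itself.

\begin{lemma}\label{lem:iter}
Let $S$ be a tree over $z_0,z_1,z_2$, let $\sigma$ substitute such
trees for $z_1$ and $z_2$, and let $Y$ be a plain tree. Then
$Y=S\sigma^k$ for some $k\geq0$ iff there is a plain tree $G$ such
that
\[
G\sigma\circ S=G\{z_3/z_3\circ Y\}.
\]
\end{lemma}
\Proof
Put $\tau:=\{z_3/z_3\circ Y\}$. Both implications are proved for all
$S$ at once.

Suppose that $Y=S\sigma^k$. If $k=0$, take $G:=z_3$. Otherwise by
induction on $k$ there is $G'$ with $G'\sigma\circ S\sigma=G'\tau$.
For $G:=G'\circ S$ we get $G\sigma\circ S=G'\tau\circ S=G\tau$.

For the converse we use induction on $G$. If $G$ is a variable, it
has to be $z_3$, and then $Y=S$. If $G=G_1\circ G_2$, then
$S=G_2\tau$ and $G\sigma=G_1\tau$. Since $z_3$ does not occur in $S$,
it does not occur in $G_2$, so $G_2=S$. Hence
$G_1\sigma\circ S\sigma=G_1\tau$, and the induction hypothesis
applies to $G_1$ and $S\sigma$. \HB

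\medskip
Fix a $\Sigma^0_1$-complete set $K$ of natural numbers.

\begin{lemma}\label{lem:systems}
From a number $e$ one can compute a system ${\cal S}_e$ that is
solvable iff $e\in K$. The set of its unknowns does not depend on $e$.
\end{lemma}
\Proof
Put $[0](z):=z$ and $[k+1](z):=z_0\circ[k](z)$, and represent $k$ by
the {\em numeral\/} $[k](z_1)$. The numerals are the trees
$z_1\sigma^k$ for $\sigma=\{z_1/z_0\circ z_1\}$, so by Lemmas
\ref{lem:basic} and \ref{lem:iter} they form a definable set. Each
single numeral is definable by Lemma \ref{lem:basic}(i).

Let $A,B,C$ be the numerals for $a,b,c$. Then $c=a+b$ iff
$z_0\circ C=A\{z_1/z_0\circ B\}$. Next, take
\[
S:=(z_0\circ z_1)\circ z_2,\qquad
\sigma:=\{z_1/z_0\circ A\}\{z_2/z_0\circ z_2\}.
\]
Then $S\sigma^k=(z_0\circ[k(a+1)](z_1))\circ[k](z_2)$. So
$c=(a+1)b$ iff the tree $(z_0\circ C)\circ B\{z_1/z_2\}$ equals
$S\sigma^k$ for some $k$. Both conditions are definable by Lemmas
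\ref{lem:basic} and \ref{lem:iter}, using auxiliary unknowns for the
intermediate results. Hence addition and multiplication are definable.

By the theorem of Davis, Putnam, Robinson and Matiyasevich
\cite{Mat70} every recursively enumerable set is a projection of the
set of solutions in natural numbers of a polynomial equation. So the
set of numerals for the elements of $K$ is definable. To get
${\cal S}_e$, require in addition that its argument is $[e](z_1)$.
\HB

\section{Undecidability}
\label{sec:undec}

We now generalize Example \ref{exa:second}. There we assumed that
certain variables were unbound. This has to be enforced by the
formula itself, and the formulas compared have to agree on all the
states that do not encode a solution.

Given a system ${\cal S}$, let $\phi_{\cal S}$ be the disjunction of
the following formulas:
\begin{align}
& z_0=z_0, \label{eq:d1}\\
& z_i=z_j\circ z_j \quad\text{and}\quad z_i=z_j\circ(z_j\circ z_j),
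 &&\text{for all $i\neq j$,} \label{eq:d2}\\
& z=R\ \wedge\ z_0\circ S=z_0\circ S',
 &&\text{for each $S=_{z/R}S'$ in ${\cal S}$.} \label{eq:d3}
\end{align}
The two equations in (\ref{eq:d2}) are separate disjuncts.

\begin{lemma}\label{lem:main}
For every interpretation $\I$ the following hold.
\begin{enumerate}\smallromani
\item If $\alpha$ is a solution of ${\cal S}$, then
$\err\notin\sem{\phi_{\cal S}}(\alpha)$.
\item If $\err\notin\sem{\phi_{\cal S}}(\theta)$ and $z_0\theta$ is
not ground, then ${\cal S}$ is solvable.
\end{enumerate}
\end{lemma}
\Proof
(i) Trees have no ground subterms, so $\alpha$ is a state. The sides
of (\ref{eq:d1}) are identical, and the equations (\ref{eq:d2}) bind
$z_i$. In (\ref{eq:d3}) the first equation binds $z$ to $R\alpha$,
after which the sides of the second one are identical.

\medskip\noindent
(ii) Suppose that $z_j\theta$ is not ground and $i\neq j$. The two
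right-hand sides in (\ref{eq:d2}) evaluate to distinct $\J$-terms
that are neither ground nor variables. At least one of them differs
from $z_i\theta$. The corresponding equation avoids the error only if
$z_i\theta$ is a variable that does not occur in $z_j\theta$.
Applying this first with $j=0$ and then with the other $j$, we find
that the $v_i:=z_i\theta$ are five distinct variables.

Define a map $h$ from $\J$-terms to trees by
\[
h(v_i):=z_i,\qquad h(f(t_1,t_2,\dots)):=h(t_1)\circ h(t_2),
\]
and $h(t):=z_0$ in all other cases. For each unknown $X$ put
$X\alpha:=h(X\theta)$. No compound subterm of a guarded term $T$
becomes ground under $\theta$, so
\begin{equation}\label{eq:h1}
h(T\theta)=T\alpha.
\end{equation}
Further, for $i\geq1$, any $\J$-term $t$ and any non-ground $\J$-term
$r$,
\begin{equation}\label{eq:h2}
h(t\{v_i/r\})=h(t)\{z_i/h(r)\}.
\end{equation}
This follows by induction on $t$. Indeed, a compound $\J$-term is not
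ground and remains so after the substitution, so it keeps its
outermost symbol.

Consider now a constraint $S=_{z_i/R}S'$ of ${\cal S}$. The term $R$
is a variable $z_j$ with $j\neq i$ or a compound guarded term. So
$R\theta$ is not ground and differs from $v_i$. Since $z_i=R$ yields
no error, $v_i$ does not occur in $R\theta$ and gets bound to it.
By (\ref{eq:h1}), $z_i$ does not occur in $R\alpha$.

In the resulting state the sides of $z_0\circ S=z_0\circ S'$ are
compound terms that contain $v_0$. As no error arises, they are
identical. Thus $S\theta\{v_i/R\theta\}=S'\theta\{v_i/R\theta\}$.
Applying $h$ and using (\ref{eq:h1}) and (\ref{eq:h2}), we conclude
that $\alpha$ satisfies the constraint. \HB

\begin{theorem}[Undecidability]\label{thm:undec}
Suppose that $\Lang$ has a function symbol of arity at least two.
From a number $e$ one can compute formulas $\phi_e$ and $\psi_e$,
which are disjunctions of conjunctions of at most two equations over
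a fixed finite set of variables, such that the following hold.
\begin{enumerate}\smallromani
\item If $e\notin K$, then $\phi_e$ and $\psi_e$ are equivalent over
every interpretation.
\item If $e\in K$, then they are equivalent over no interpretation.
Moreover, there is a conjunction of equations $\chi$ such that over
every interpretation
\[
\err\notin\sem{\chi\wedge\phi_e}(\varepsilon)\quad\text{and}\quad
\err\in\sem{\chi\wedge\psi_e}(\varepsilon).
\]
\end{enumerate}
\end{theorem}
\Proof
Put $\phi_e:=\phi_{{\cal S}_e}$ and
$\psi_e:=\phi_e\vee(z_0=z_0\circ z_0)$.

If $z_0\theta$ is ground, the additional disjunct yields a subset of
$\{\theta\}$, while $\theta\in\sem{\phi_e}(\theta)$ because of
(\ref{eq:d1}). If $z_0\theta$ is not ground, it yields $\{\err\}$.
So $\sem{\phi_e}(\theta)\neq\sem{\psi_e}(\theta)$ iff $z_0\theta$ is
not ground and $\err\notin\sem{\phi_e}(\theta)$.

Now (i) follows from Lemmas \ref{lem:systems} and \ref{lem:main}(ii).
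For (ii) take a solution $\alpha$ of ${\cal S}_e$. By Lemma
\ref{lem:main}(i), at $\alpha$ only $\psi_e$ yields an error. The
conjunction $\chi$ of the equations $X=X\alpha$, for the unknowns $X$
of ${\cal S}_e$, satisfies $\sem{\chi}(\varepsilon)=\{\alpha\}$. \HB

\medskip
Part (ii) shows that the result does not depend on admitting
artificial states. It persists if formulas are compared only inside
programs started at $\varepsilon$.

\begin{corollary}\label{cor:axioms}
Suppose that $\Lang$ has a function symbol of arity at least two, and
let ${\cal C}$ be any non-empty class of interpretations for it.
\begin{enumerate}\smallromani
\item Equivalence over all members of ${\cal C}$ is $\Pi^0_1$-hard,
already for negation-free, quantifier-free formulas. So no proof
system with a recursively enumerable set of theorems is sound and
complete for it.
\item The same holds for answer equivalence of quantifier-free
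formulas in which negation is allowed.
\end{enumerate}
\end{corollary}
\Proof
Part (i) is immediate. For (ii) note that
$\neg(\phi\wedge\neg(z_0=z_0))$ yields $\{\theta\}$ at $\theta$ if
$\err\notin\sem{\phi}(\theta)$, and $\{\err\}$ otherwise. Apply this
construction to $\phi_e$ and $\psi_e$. \HB

\medskip
By Lemmas \ref{lem:systems} and \ref{lem:main}, for such a language
it is also undecidable, over every interpretation, whether a given
variable has to be ground for a given formula to run without an error.

\section{Equivalence of Answers}
\label{sec:answers}

Corollary \ref{cor:axioms} leaves one case open: negation-free
formulas compared by their answers. An answer of such a formula is
produced by a single branch of the computation, whereas the absence
of an error is a property of all branches together. We show that the
state can be shrunk while preserving the success of one branch and
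the lack of success of the others.

\begin{theorem}[Answers]\label{thm:answers}
Suppose that $\Lang$ has a constant, a function symbol of arity at
least two, and no relation symbol except equality. Then answer
equivalence of negation-free formulas over the Herbrand
interpretation of $\Lang$ is decidable.
\end{theorem}
\Proof
Take negation-free $\phi$ and $\psi$. Replace the quantified
variables by their local variables, delete the quantifiers, and
distribute $\wedge$ over $\vee$, keeping the order of the conjuncts.
Each formula becomes a finite set of sequences of equations, which we
call its {\em paths}. Its answers are, up to variants, those of its
paths, because $\DROP_y$ changes only the value of $y$, which is not
consulted again. By Note \ref{not:exposed} we may restrict all states
to $W$.

The {\em run\/} of a path $e_1,\dots,e_m$ from $\theta$ is the
sequence $\theta_0:=\theta$, $\theta_k:=\theta_{k-1}\mu_k$. Here
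$\mu_k$ is the binding made by $e_k$ at $\theta_{k-1}$, if there is
one. Otherwise $\mu_k:=\varepsilon$ and $e_k$ is called a {\em
check}. The path {\em succeeds}, with the answer $\theta_m$, iff the
sides of each check $e_k$ are identical under $\theta_{k-1}$. As in
Note \ref{not:exposed}, a run binds only exposed variables.

Call an initial state a {\em counterexample\/} if from it some path
of $\phi$ succeeds and no path of $\psi$ succeeds with a variant of
that answer. By symmetry it suffices to decide whether a
counterexample exists. We show that if there is one, then there is
one of computably bounded size. On the way we use states over
extensions of $\Lang$ by new function symbols, to which the above
definitions apply unchanged.

\Step{Translations.}
A {\em translation\/} $g$ maps terms of such an extension to terms of
$\Lang$. It fixes the variables, commutes with the symbols of
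$\Lang$, and for each new symbol $H$ satisfies
\[
g(H(r_1,\dots,r_l))=C_H[g(r_1),\dots,g(r_l)].
\]
Here $C_H$ is a term of $\Lang$ with numbered places, some of which
may be repeated or missing. It has a function symbol or a constant at
the root and contains no exposed or local variable.

Then $g(r)$ is a variable iff $r$ is. Also, $g$ commutes with the
permutations of the local variables, and
$g(r\{v/t\})=g(r)\{v/g(t)\}$ for exposed $v$. An exposed variable
that occurs in $g(r)$ occurs in $r$. Induction on the length of a
path now yields the following.

\begin{itemize}
\item[$(*)$] Consider the run of a path from $\theta$. Suppose that
whenever one side of an equation evaluates to a variable $v$ that
occurs in the value $r$ of the other side, $v$ also occurs in $g(r)$.
Then the run from $g(\theta)$ is the image under $g$ of the run from
$\theta$, and the same equations are checks in both.
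\end{itemize}

\Step{Bounding the depth.}
Let $\theta$ be a counterexample, witnessed by the path $\pi$ of
$\phi$. Let $\theta_0,\dots,\theta_m$ be the run of $\pi$ and put
$\sigma:=\mu_1\cdots\mu_m$. Once bound, a variable disappears from
the values of $W$ and so from all later bindings. Hence
$\mu_k\sigma=\sigma$ for all $k$. Let
\[
{\cal A}:=\{s\theta\sigma\mid s\in W\text{ or $s$ is a subterm of a
side of an equation of $\pi$}\}.
\]
The size of ${\cal A}$ is bounded by a number $N$ computable from
$\phi$ and $\psi$. For each exposed $v$ we have $v\sigma\in{\cal A}$.

Write each non-variable $a\in{\cal A}$ as $C_a[a_1,\dots,a_l]$, where
the places are the outermost positions, other than the root, at which
$a$ has a subterm from ${\cal A}$. No exposed variable $v$ occurs in
$C_a$: if $v$ occurs in $a$, then it was not bound, so
$v=v\sigma\in{\cal A}$. If all immediate subterms of $a$ lie in
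${\cal A}$, let $H_a$ be the outermost symbol of $a$. Otherwise let
$H_a$ be a new symbol of arity $l$. Let $g$ be the translation that
sends each new $H_a$ to $C_a$.

Call a term $r$ {\em anchored\/} if $r\sigma\in{\cal A}$. Suppose
that $r$ is anchored and not a variable, and put $a:=r\sigma$. The
terms $r$ and $a$ differ only where $r$ has a variable $v$ bound by
$\sigma$. There $a$ has the subterm $v\sigma\in{\cal A}$, so this
position is at or below a place of $C_a$. Consequently
$r=C_a[r_1,\dots,r_l]$ with $r_j\sigma=a_j$. We can thus define for
anchored terms
\[
\widehat r:=r\ \text{ if $r$ is a variable},\qquad
\widehat r:=H_a(\widehat{r_1},\dots,\widehat{r_l})\ \text{ otherwise}.
\]
Then $g(\widehat r)=r$. The depth of $\widehat r$ is at most $N$,
since along each branch the associated elements of ${\cal A}$
strictly decrease in size.

For each $s$ as in the definition of ${\cal A}$ the term $s\theta_k$
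is anchored, since $s\theta_k\sigma=s\theta\sigma$. Define
$\widehat\theta_k$ by $w\widehat\theta_k:=\widehat{w\theta_k}$ for
$w\in W$, and put $\widehat\theta:=\widehat\theta_0$. For all such
$s$,
\begin{equation}\label{eq:hat1}
\widehat{s\theta_k}=s\widehat\theta_k .
\end{equation}
This follows by induction on $s$: if $s$ is not a variable, then the
immediate subterms of $a:=s\theta\sigma$ lie in ${\cal A}$, so $H_a$
is the outermost symbol of $s$. Next, if $\mu_k=\{v/t\}$, then $t$ is
anchored, and for each anchored $r$
\begin{equation}\label{eq:hat2}
\widehat{r\mu_k}=\widehat r\,\{v/\widehat t\,\}.
\end{equation}
This follows by induction on $r$, since $r\mu_k\sigma=r\sigma$ and
$v$ occurs in no $C_a$.

The translation $g$ omits no arguments, so $(*)$ applies to the runs
of all paths from $\widehat\theta$, and $g(\widehat\theta)=\theta$.
By (\ref{eq:hat1}) and (\ref{eq:hat2}) the run of $\pi$ from
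$\widehat\theta$ is $\widehat\theta_0,\dots,\widehat\theta_m$. By
(\ref{eq:hat1}) the sides of its checks are identical, so $\pi$
succeeds. If a path of $\psi$ succeeded from $\widehat\theta$ with a
variant of this answer, then applying $g$ would show the same for
$\theta$. So $\widehat\theta$ is a counterexample. It has depth at
most $N$, but the arities of its new symbols are not yet bounded.

\Step{Bounding the arities.}
A {\em clash\/} of two distinct terms is a position at which they
have different symbols or variables, while at all positions above it
they have the same symbols. Consider the runs from $\widehat\theta$
of all paths of $\phi$ and $\psi$, and select:
\begin{enumerate}
\item for each equation whose sides evaluate to distinct terms, a
clash of these terms,
\item for each equation in which one side evaluates to a variable
occurring in the value of the other side, the position of one such
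occurrence,
\item for each answer $\eta$ of a successful path of $\psi$ and each
permutation $\rho$ of the local variables in $W$, an index $i$ with
$x_i\eta\neq x_i\widehat\theta_m\rho$ and a clash of these two terms.
\end{enumerate}
Call the $j$th argument of a new symbol $H$ {\em needed\/} if the
route from the root to some selected position passes from a node
labelled $H$ to its $j$th child. The number of selected positions is
computably bounded. So is their depth, since a binding $\{v/t\}$
increases the depth of a term by at most the depth of $t$. Hence the
number of needed arguments is computably bounded, too.

Choose for each new symbol $H$ its own fresh non-local variable
$c_H$. If $j_1,\dots,j_p$ are the needed arguments of $H$, put
\[
g'(H(r_1,\dots,r_l)):=
c_H\circ(g'(r_{j_1})\circ(\cdots\circ(g'(r_{j_p})\circ c_H)\cdots)),
\]
which is $c_H\circ c_H$ when $p=0$. This defines a translation $g'$.
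It preserves the occurrences selected in item 2, so $(*)$ applies to
all paths.

It also keeps apart the terms in items 1 and 3. Indeed, for $r$
without the variables $c_H$, the root of $r$ can be read off from
$g'(r)$. It is $H$ if the first argument of $g'(r)$ is $c_H$, and it
is the root of $g'(r)$ otherwise. So the two subterms at a clash have
different images. This difference propagates upwards, since above the
clash the two terms have the same symbols and the relevant arguments
are retained.

Consequently the same paths succeed from $g'(\widehat\theta)$ as from
$\widehat\theta$, and the answer of $\pi$ is still not a variant of
an answer of $\psi$. So $g'(\widehat\theta)$ is a counterexample over
$\Lang$ of computably bounded size.

Finally, whether $\theta$ is a counterexample depends only on the
tuple $(x_1\theta,\dots,x_n\theta)$ up to a renaming of its
variables. There are finitely many such tuples of a given size, and
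each can be tested by running the paths. \HB

\section{Monadic Languages}
\label{sec:monadic}

Call $\Lang$ {\em monadic\/} if all its function symbols have arity
at most one. Its relation symbols are not restricted. Let $\Sigma$ be
the set of the unary function symbols. For a word $u=a_1\cdots a_k$
over $\Sigma$ we write $u(t)$ for $a_1(\cdots a_k(t)\cdots)$. Each
$\J$-term is now an element of $D$ or of the form $u(v)$ for a
variable $v$.

\begin{definition}
The two-sorted structure $\I^*$ consists of $\I$, of the set
$\Sigma^*$ with concatenation and with constants for the empty word
and the letters, and of the operation $(u,d)\mapsto u(d)$ from
$\Sigma^*\times D$ to $D$. Its {\em existential theory\/} is the set
of true sentences of the form $\exists{\bf x}\,\Delta$ with $\Delta$
quantifier-free. \HB
\end{definition}

\begin{theorem}[Monadic Languages]\label{thm:monadic}
For every interpretation $\I$ of a finite monadic language the
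following are Turing equivalent: equivalence over $\I$, answer
equivalence over $\I$, and the existential theory of $\I^*$.
\end{theorem}
\Proof
We reduce both problems to the theory and the theory to both problems.

\Step{From formulas to sentences.}
In an initial state each $x_i\theta$ is an element $d_i$ or a term
$u_i(v_i)$. The {\em shape\/} of the state records which case holds
for each $i$ and which of the variables $v_i$ coincide. There are
finitely many shapes. Fix one, and evaluate $\phi$ and $\psi$ with
the $d_i$ and $u_i$ treated as variables of $\I^*$.

The value of each member of $W$ is then represented either by a term
$E$ of $\I^*$ of the element sort, or by a pair $U(v)$, where $U$ is
a term of the word sort and $v$ is some $v_i$ or a local variable.
This representation is preserved by the function symbols and by
$\DROP_y$. It is preserved by bindings as well: binding $v$ to $E$
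turns $U(v)$ into the element term $U(E)$, and binding $v$ to
$U'(v')$ turns it into $(UU')(v')$.

The representation shows whether a value is ground and which variable
it contains. The remaining conditions in the semantics of atoms are
whether a value is a variable, whether two values are identical, and
whether a ground atom holds. These amount to atomic formulas of
$\I^*$. By Note \ref{not:exposed}, the condition
$\eta\in\sem{\chi}(\eta)$ in the clause for a negation $\neg\chi$,
and the final comparison of the outcomes, reduce to finitely many
questions of the same kind.

So the comparison of $\phi$ and $\psi$ is a procedure that asks
atomic questions about the $d_i$ and $u_i$. It terminates whatever
the replies are, as it proceeds by recursion on the formulas. By
following all sequences of replies we compute a quantifier-free
$\Delta$ that holds exactly when the outcomes differ. Every choice of
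the $d_i$ and $u_i$ is realized by an initial state of the given
shape. Hence $\phi$ and $\psi$ are equivalent iff for no shape the
existential closure of $\Delta$ holds in $\I^*$. For answer
equivalence we ignore $\err$ in the final comparison.

\Step{From sentences to formulas.}
Say that $\theta$ {\em passes\/} a formula $\alpha$ if
$\theta\in\sem{\alpha}(\theta)$. Then $\sem{\neg\neg\alpha}(\theta)$
is $\{\theta\}$ if $\theta$ passes $\alpha$, and is a subset of
$\{\err\}$ otherwise. Given {\em required\/} formulas
$\alpha_1,\dots,\alpha_k$ and {\em forbidden\/} formulas
$\beta_1,\dots,\beta_l$, put
\[
\phi:=\neg\neg\alpha_1\wedge\dots\wedge\neg\neg\alpha_k,\qquad
\psi:=\phi\wedge\neg\neg(\beta_1\vee\dots\vee\beta_l).
\]
Call an initial state {\em good\/} if it passes all the required
formulas and none of the forbidden ones. At a good state $\phi$ has
an answer and $\psi$ has none. At all other initial states their
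outcomes coincide. So either notion of equivalence allows us to
decide whether a good state exists.

Using the disjunctive normal form and auxiliary variables, we only
need to decide satisfiability in $\I^*$ of conjunctions of literals
of $\Lang$ and of conditions
\[
u=p,\qquad u=u_1u_2,\qquad u\neq u',\qquad d'=u(d).
\]
Here $p$ is a letter or the empty word, $u,u',u_1,u_2$ are word
variables, and $d,d'$ are element variables.

Suppose first that $\Sigma$ is empty. Then the word sort is trivial
and we are left with literals of $\Lang$. Require them, and forbid
$\neg(z=z)$, which no state passes. A state passes an equation iff it
makes the sides identical, and passes any other literal iff it makes
it ground and true. So a solution is a good state, and a good state
becomes a solution when its remaining variables are replaced by an
element of $D$.

Suppose now that $a\in\Sigma$. For equations $e,e'$ and a term $s$
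put
\[
e\Rightarrow e'\ :=\ \neg(e\wedge\neg e'),\qquad
\ok(e)\ :=\ e\Rightarrow z=z,\qquad
\gr(s)\ :=\ \ok(s=a(s)).
\]
A state $\theta$ passes $\ok(e)$ iff $\err\notin\sem{e}(\theta)$, and
passes $\gr(s)$ iff $s\theta\in D$. If $z\theta$ is a variable that
does not occur in $r\theta$, then $\theta$ passes
$z=r\Rightarrow s=t$ iff $s\theta\{z\theta/r\theta\}$ and
$t\theta\{z\theta/r\theta\}$ are identical.

We use variables $z,z'$, the element variables themselves, and two
variables $X_u,X'_u$ for each word variable $u$.

\begin{enumerate}
\item Forbid $\gr(z')$. Require $\ok(z=a(z'))$, $\ok(z=a(a(z')))$,
$\ok(z'=a(z))$ and $\ok(z'=a(a(z)))$. As in the proof of Lemma
\ref{lem:main}, these conditions hold iff $z\theta$ and $z'\theta$
are distinct variables, say $v$ and $v'$.

\item For each $u$ require $\ok(z=a(X'_u))$ and
$z=z'\Rightarrow X_u=X'_u$, and forbid $X_u=X'_u$. Given item 1, this
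says that $v$ does not occur in $X'_u\theta$ and that
$X_u\theta\{v/v'\}=X'_u\theta\neq X_u\theta$. Equivalently,
$X_u\theta=q(v)$ and $X'_u\theta=q(v')$ for a word $q$, which we take
as the value of $u$.

\item For each element variable $d$ require $\gr(d)$.

\item Require each of the literals of $\Lang$, and treat the other
conditions as follows:
\[
\begin{array}{l@{\qquad}l}
u=p & \text{require } X_u=p(z),\\
u=u_1u_2 & \text{require } z=X'_{u_2}\Rightarrow X_{u_1}=X'_u,\\
u\neq u' & \text{forbid } X_u=X_{u'},\\
d'=u(d) & \text{require } z=d\Rightarrow X_u=d'.
\end{array}
\]
\end{enumerate}
A state that meets items 1--3 encodes an assignment in $\I^*$, and
every assignment is encoded by such a state. That state meets item 4
iff the assignment satisfies the given conjunction. \HB

\medskip
Theorems \ref{thm:undec} and \ref{thm:monadic} together answer our
question.

\begin{corollary}
Equivalence over an interpretation $\I$ of a finite language is
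decidable iff the language is monadic and the existential theory of
$\I^*$ is decidable. \HB
\end{corollary}

To apply this criterion we use two known results. The existential
theory of a finitely generated free monoid, with constants and with
predicates for regular languages, is decidable (Makanin \cite{Mak77},
Schulz \cite{Sch92}; see also \cite{Die02}). The existential theory
of $(\mathbb N;0,1,+,\mid_2)$ is undecidable, where $x\mid_2y$ means
that $y=2^kx$ for some $k\geq0$ (Pheidas \cite{Phe87}).

\begin{corollary}\mbox{}
\begin{enumerate}\smallromani
\item For a finite monadic language, equivalence and answer
equivalence are decidable over every finite interpretation. They are
also decidable over the Herbrand interpretation if equality is the
only relation.
\item Both are undecidable over the natural numbers with the constant
$0$ and the functions $s(x)=x+1$ and $t(x)=2x$.
\end{enumerate}
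\end{corollary}
\Proof
(i) For a finite $\I$ we try all values of the element variables. For
fixed $d,d'$ the words $u$ with $u(d)=d'$ form a regular language, as
it is recognized by the finite monoid of maps from $D$ to $D$. In the
Herbrand case each element is uniquely of the form $u(c)$ for a
constant $c$. After trying all choices of these constants we are left
with equations and disequations between words.

(ii) A word commutes with a letter iff it is a power of that letter.
So in $\I^*$ we have $x+y=z$ iff
$\exists u\,(us=su\wedge u(0)=y\wedge u(x)=z)$, and $x\mid_2y$ iff
$\exists u\,(ut=tu\wedge u(x)=y)$. \HB

\section{Conclusions and Future Work}
\label{sec:concl}

We studied when two formulas have the same meaning in the semantics
of \cite{Apt00}. A function symbol of arity at least two makes the
problem undecidable, even if the interpretation is trivial. The
reason is that non-ground terms are stored unevaluated, so the states
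contain a free term algebra whatever the domain is. For monadic
languages the answer depends on the interpretation, and decidability
of its first-order theory is not enough: successor and doubling are
definable in Presburger arithmetic.

For negation-free formulas over a Herbrand interpretation with
equality only, the results separate two tasks. One can always decide
whether a proposed transformation preserves the answers. In the
presence of a binary function symbol one cannot decide whether it
also preserves the errors.

Several questions remain. We do not know whether equivalence of two
conjunctions of equations, with the error observed, is decidable over
Herbrand algebras with a binary function symbol. Nor do we know
whether equivalence over {\em all\/} interpretations of a monadic
language is decidable. It would also be interesting to find the least
number of variables for which Theorem \ref{thm:undec} holds, and the
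complexity of the problem in Theorem \ref{thm:answers}.

\begin{thebibliography}{Mah88}

\bibitem[AB99]{AB99}
K.~R. Apt and M.~Bezem.
Formulas as programs.
In {\em The Logic Programming Paradigm: A 25-Year Perspective},
pages 75--107. Springer, 1999.

\bibitem[Apt00]{Apt00}
K.~R. Apt.
A denotational semantics for first-order logic.
In {\em Computational Logic (CL 2000)}, LNCS 1861, pages 53--69.
Springer, 2000. arXiv:cs/0005008.

\bibitem[AV02]{AV02}
K.~R. Apt and C.~F.~M. Vermeulen.
First-order logic as a constraint programming language.
In {\em Proc.\ LPAR 2002}. Springer, 2002. arXiv:cs/0208032.

\bibitem[B\"or87]{Bor87}
E.~B\"orger.
Unsolvable decision problems for Prolog programs.
In {\em Computation Theory and Logic}, LNCS 270. Springer, 1987.

\bibitem[Die02]{Die02}
V.~Diekert.
Makanin's algorithm.
In M.~Lothaire, {\em Algebraic Combinatorics on Words}, chapter 12.
Cambridge University Press, 2002.

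\bibitem[Far91]{Far91}
W.~M. Farmer.
Simple second-order languages for which unification is undecidable.
{\em Theoretical Computer Science}, 87:25--41, 1991.

\bibitem[Gol81]{Gol81}
W.~D. Goldfarb.
The undecidability of the second-order unification problem.
{\em Theoretical Computer Science}, 13:225--230, 1981.

\bibitem[LV00]{LV00}
J.~Levy and M.~Veanes.
On the undecidability of second-order unification.
{\em Information and Computation}, 159:125--150, 2000.

\bibitem[Mah88]{Mah88}
M.~J. Maher.
Complete axiomatizations of the algebras of finite, rational and
infinite trees.
In {\em Proc.\ LICS 1988}, pages 348--357, 1988.

\bibitem[Mak77]{Mak77}
G.~S. Makanin.
The problem of solvability of equations in a free semigroup.
{\em Mathematics of the USSR-Sbornik}, 32:129--198, 1977.

\bibitem[Mat70]{Mat70}
Yu.~V. Matiyasevich.
Enumerable sets are Diophantine.
{\em Doklady Akademii Nauk SSSR}, 191:279--282, 1970.

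\bibitem[Mur21]{Mur21}
J.~Murwanashyaka.
Undecidability in first-order theories of term algebras extended with
a substitution operator. arXiv:2111.00573, 2021.

\bibitem[MV22]{MV22}
D.~Miller and A.~Viel.
The undecidability of proof search when equality is a logical
connective.
{\em Annals of Mathematics and Artificial Intelligence}, 90, 2022.

\bibitem[Phe87]{Phe87}
T.~Pheidas.
An undecidability result for power series rings of positive
characteristic.
{\em Proceedings of the AMS}, 99:364--366, 1987.

\bibitem[Sch92]{Sch92}
K.~U. Schulz.
Makanin's algorithm for word equations: two improvements and a
generalization.
In {\em Word Equations and Related Topics}, LNCS 572, pages 85--150.
Springer, 1992.

\bibitem[Shm93]{Shm93}
O.~Shmueli.
Equivalence of Datalog queries is undecidable.
{\em Journal of Logic Programming}, 15:231--241, 1993.

\bibitem[Ver04]{Ver04}
C.~F.~M. Vermeulen.
Axiomatization of a denotational semantics for first-order logic.
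{\em Logic Journal of the IGPL}, 12(4):277--299, 2004.

\end{thebibliography}

\end{document}
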